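# Equidistributing Orthant Comparability: Exact Designs and Instance Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Among $N$ points of $\mathbb R^d$ without tied coordinates, each pair is comparable in exactly one of the $2^{d-1}$ coordinate-reversed product orders, taken up to global reversal. We ask how evenly the pairs can be shared among these orders, and show that rounding is the only obstacle. For every $N$ there is one infinite sequence of coordinates on $N$ points such that, for every $d$, all orders on the first $d$ coordinates have the same number of comparable pairs to within one. Consequently, the least number of points whose differences meet every orthant equals the counting bound in every dimension, which settles a problem of Pan (2026). We also determine exactly how many chosen instances a deterministic learner needs to identify a hidden order from all their pairwise comparability labels. The answer is the least $N$ with $\binom N2\ge 2^{d-1}-1$ when ties are forbidden, and $d$ when they are allowed. Equidistribution fails for triples: three-point patterns have unavoidable discrepancy exponential in $d$, and their covering number exceeds the counting bound by an exponential amount.

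**Keywords:** comparability learning, product orders, multidimensional permutations, combinatorial designs, discrepancy

## 1 Introduction

A direction $\sigma\in\Sigma_d=\{-,+\}^d$ specifies a product order on $\mathbb R^d$ by choosing an orientation of each axis. Two points that differ in every coordinate are comparable in this order precisely when the sign vector of their difference is $\pm\sigma$. For an $N$-point set $A$ without ties, let $K_\sigma(A)$ count the comparable unordered pairs. Its average over directions is

$$\lambda_{N,d}=\binom N2\,2^{1-d}.$$

Pan (2026) studied these counts for random points, in order to understand when comparability labels identify a hidden direction. For bounded $\lambda_{N,d}$ the counts are asymptotically Poisson. At $\lambda_{N,d}\approx1$, about a fraction $1/e$ of the orders have no comparable pair, and empty orders disappear only at $\lambda_{N,d}\approx(d-1)\ln2$.

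We ask how much of this irregularity is forced by the geometry: *how close to constant can $K_\sigma(A)$ be when the points are designed?* The design has little freedom. When $2^d\approx N^2$, its $d$ rankings carry $O(N\log^2N)$ bits, and there are about $N^2/2$ counts to control.

**Main result.** The counts can nevertheless be made constant up to rounding. This is the first of four results.

(i) *Exact equidistribution.* For all $N$ and $d$, some $N$-point set without ties satisfies
$$K_\sigma(A)\in\{\lfloor\lambda_{N,d}\rfloor,\lceil\lambda_{N,d}\rceil\}\qquad\text{for every }\sigma\in\Sigma_d.$$
One construction for each $N$ serves all dimensions simultaneously (Theorem 3.4).

(ii) *Optimal covering and packing.* The least number of points without ties that form an antichain in no direction is $\min\{N:\binom N2\ge2^{d-1}\}$. Dually, $\lceil\log_2N(N-1)\rceil$ rankings of $N$ items suffice to determine every ordered pair from its comparisons (Corollary 4.1).

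(iii) *Instance complexity.* After $N$ chosen instances and all their pairwise labels, the minimax number of surviving hypotheses is $\max\{1,2^{d-1}-\binom N2\}$ without ties and $\max\{1,2^{d-N}\}$ with ties. Adaptivity helps in neither case (Theorem 4.4).

(iv) *Failure for triples.* At $N=2^{d-2}$, some three-point pattern count always deviates from the average by $\Omega((16/15)^{d/2})$. Containing every three-point pattern requires $6^{d/3}+\Omega((4/3)^{d/6})$ points, whereas counting gives only $6^{d/3}+O(1)$ (Theorem 5.2).

**Method.** Two new coordinates allow us to double every point so that each old pair becomes four pairs, one in each quadrant. The pair formed by the two copies of a point can be given any sign vector. This handles the passage from $N$ to $2N$. To reach every $N$, we also carry through the induction configurations with a distinguished point that counts as half a point.

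### 1.1 Related work and contribution boundaries

The model and the covering number $N^*(d)$ are due to Pan (2026). With $N_0(d)=\min\{N:\binom N2\ge2^{d-1}\}$, Proposition 9.6 of that paper gives

$$N_0(d)\le N^*(d)\le(1+o(1))\sqrt{(d-1)\ln2}\;N_0(d).$$

It verifies $N^*(d)=N_0(d)$ for $d\le6$ by listed witnesses, and the question is left open for $d\ge7$. Theorem 6.3 of the same paper determines the number of *pair* queries needed for identification. We reuse its queries for one upper bound. Its lower bound does not settle our model, in which $N$ instances yield $\binom N2$ labels.

A point set without ties is, up to order isomorphism, a $d$-dimensional permutation. For $d=2$, Beniamini et al. (2023) study permutations in which all $k$-point patterns occur equally often. They show that the divisibility conditions suffice for $k\le3$ and that no examples exist for $k\ge4$. Our results concern $k=2,3$ in arbitrary dimension.

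The closest general construction comes from edge colourings. Gyárfás et al. (2020) prove that the complete graph on $N\ge3$ vertices has a $k$-colouring with class sizes within one and no three-coloured triangle exactly when $k\le\lceil N/2\rceil$. In their colourings, all edges from a vertex to earlier vertices share a colour. Such a colouring is realised by the points $jv^j$, $1\le j\le N$, with suitable $v^j\in\{\pm1\}^d$. Their theorem therefore implies the fixed-dimension form of (i) for $N\ge2^d-1$. Their necessary condition shows that the separable permutations of Asinowski and Mansour (2010) cannot reach $3\le N<2^d-1$. This remaining range contains the covering and packing thresholds, near $2^{d/2}$.

Some of our tools have precedents. Replacing a point by a small cluster is the standard inflation operation; see Avgustinovich et al. (2022) for the multidimensional version. Two-block orders built from a ranking and its reverse, similar to the two new coordinates in Lemma 3.1, appear in the scrambling permutations of Tarui (2005). Section 5 uses a rank argument in the style of Fisher's inequality. No proof below relies on an external theorem beyond elementary linear algebra, or on computation.

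## 2 Preliminaries

### 2.1 Configurations and words

Write $[m]=\{1,\dots,m\}$ and identify signs with $\pm1$. Let $\mathbb R^\infty$ and $\Sigma_\infty$ be the sets of all real sequences and all sign sequences. A *configuration* is a finite subset of $\mathbb R^d$ or $\mathbb R^\infty$ in which no two points agree in any coordinate. Put $\chi(x,y)=\operatorname{sgn}(y-x)$, coordinatewise. A *class* is a pair $\{\sigma,-\sigma\}\subseteq\Sigma_d$.

The *word* of $v\in\Sigma_\infty$ is

$$\omega(v)=(v_1v_2,\ v_2v_3,\ v_3v_4,\dots).$$

Every sign sequence is the word of exactly two sequences, $v$ and $-v$. Likewise, the first $d-1$ letters of $\omega(v)$ encode the class of $(v_1,\dots,v_d)$ bijectively. Prepending two signs gives

$$\omega(a,b,v)=(ab,\ bv_1,\ \omega(v)).\tag{1}$$

As $(a,b)$ runs through the four sign pairs, so does $(ab,bv_1)$.

The word of a pair $\{x,y\}$ is $\omega(\chi(x,y))$. For a configuration $A\subset\mathbb R^\infty$, let $\Omega(A)$ be the multiset of words of its unordered pairs.

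### 2.2 Level multisets

Let $M$ be a finite multiset of words. For a finite sign string $u$, let $M(u)$ count the members beginning with $u$. Write $(a,M)$ for the result of prepending the letter $a$ to every member, write $\uplus$ for multiset sum, and put

$$DM=(+,M)\uplus(-,M).$$

By (1), the words of the four vectors $(\pm,\pm,v)$ form $D^2\{\omega(v)\}$.

**Definition 2.1 (Level multiset)** *A multiset $M$ is* level *if $|M(u+)-M(u-)|\le1$ for every finite string $u$, including the empty string. A word $w$* extends *$M$ if both $M$ and $M\uplus\{w\}$ are level. A configuration $A\subset\mathbb R^\infty$ is* level *if $\Omega(A)$ is level.*

Thus each coordinate of a level configuration bisects, as evenly as possible, the pairs in every class defined by the preceding coordinates.

**Lemma 2.2 (Properties of level multisets)**

*(a) If $M$ is level and $u$ has length $k$, then $\lfloor|M|2^{-k}\rfloor\le M(u)\le\lceil|M|2^{-k}\rceil$.*

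*(b) Every level multiset is extended by some word.*

*(c) The multiset $(+,M_+)\uplus(-,M_-)$ is level if and only if $M_+$ and $M_-$ are level and their sizes differ by at most one. In particular, $DM$ is level whenever $M$ is. If $w$ extends $M$, then $(a,w)$ extends $DM$ and $(a,b,w)$ extends $D^2M$, for all signs $a,b$.*

**Proof** (a) Each $M(ua)$ lies between $\lfloor M(u)/2\rfloor$ and $\lceil M(u)/2\rceil$. Induct on $k$, using $\lfloor\lfloor x\rfloor/2\rfloor=\lfloor x/2\rfloor$ and the same identity for ceilings.

(b) Choose the letters of $w$ successively. After the prefix $u$, choose a letter $a$ minimising $M(ua)$. Adding $w$ increases the smaller of the two counts following each prefix of $w$. It changes neither count following any other string.

(c) The condition at the empty string compares the sizes. The conditions at nonempty strings are those for $M_+$ and $M_-$. The remaining assertions are special cases, applied once or twice. ∎

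## 3 Equidistributed configurations

### 3.1 Doubling with two new coordinates

Let $B\subset\mathbb R^\infty$ be a configuration and let $A=\{x^1,\dots,x^m\}\subseteq B$, numbered in any order. Fix a positive sequence $\varepsilon$ such that $2\varepsilon_i$ is less than every gap between points of $B$ in coordinate $i$. Given signs $\theta_j$ and sequences $t^j\in\Sigma_\infty$, define

$$x^j_s=\bigl(sj,\ \ s\theta_j(m+1-j),\ \ x^j+s\,\varepsilon t^j\bigr),\qquad j\in[m],\quad s\in\{-,+\},$$

where $\varepsilon t^j$ is the coordinatewise product. These $2m$ points form a configuration $\hat A$. We call $x^j_-$ and $x^j_+$ *twins*.

**Lemma 3.1 (Doubling)**

*(a) For all choices of $\theta_j$ and $t^j$, the words of the non-twin pairs of $\hat A$ form $D^2\Omega(A)$.*

*(b) We have $\chi(x^j_-,x^j_+)=(+,\theta_j,t^j)$. Hence the $m$ twin words can be prescribed arbitrarily and independently, with $\theta_j$ equal to the first letter of the $j$th word.*

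*(c) Let $y\in B\setminus A$ and $\hat y=(p,q,y')$, where $|p|,|q|\notin[m]$ and $|y'_i-y_i|\le\varepsilon_i$ for all $i$. Then $\chi(\hat y,x^j_s)=(a,b,\chi(y,x^j))$, where*

$$a=\begin{cases}s,&|p|<j,\\-\operatorname{sgn}p,&|p|>j,\end{cases}\qquad b=\begin{cases}s\theta_j,&|q|<m+1-j,\\-\operatorname{sgn}q,&|q|>m+1-j.\end{cases}$$

**Proof** The perturbations preserve all comparisons between distinct points of $B$. In each new coordinate, the sign of a difference is decided by the term of larger absolute value. This proves (c). For $j<k$ it also gives

$$\chi(x^j_s,x^k_{s'})=\bigl(s',\,-s\theta_j,\,\chi(x^j,x^k)\bigr).$$

The four choices of $(s,s')$ give each initial sign pair once, which proves (a). The formula in (b) is immediate, and every word comes from a sequence whose first sign is $+$. ∎

### 3.2 Configurations with a half point

In the next definition the pairs containing a distinguished point are grouped in twos, and each group is counted once.

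**Definition 3.2 (Rooted configuration)** *A* rooted configuration of size $m$ *is a configuration $A\cup\{z\}\subset\mathbb R^\infty$, with $|A|=m$ and* root *$z\notin A$, together with a partition of $A$ into*

- *$\lfloor m/2\rfloor$* couples *$\{x,x'\}$, each satisfying $\chi(z,x)=\chi(z,x')$, and*
- *one* single *$x^*$, if $m$ is odd.*

*Its* reduced multiset *$M$ consists of $\Omega(A)$ together with one word $\omega(\chi(z,x))$ for each couple $\{x,x'\}$. The rooted configuration is* level *if $M$ is level and, when $m$ is odd, the word of $\{z,x^*\}$ extends $M$.*

Let $\mathsf P(n)$ assert that a level configuration of $n$ points exists. Let $\mathsf Q(n)$ assert that a level rooted configuration of size $n$ exists.

**Lemma 3.3 (Four induction steps)** *The following hold for $m\ge1$, and (b) also holds for $m=0$:*

*(a) $\mathsf P(m)$ implies $\mathsf P(2m)$;*

*(b) $\mathsf P(m+1)$ implies $\mathsf Q(2m+1)$;*

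*(c) $\mathsf Q(m)$ implies $\mathsf Q(2m)$;*

*(d) $\mathsf Q(m)$ implies $\mathsf P(2m+1)$.*

**Proof** (a) Double a level configuration $A$ of $m$ points. The non-twin words form $D^2\Omega(A)$, which is level. Choose the $m$ twin words one at a time, each extending the multiset obtained so far. Lemmas 2.2(b) and 3.1(b) permit this.

(b) Let $B=A\cup\{y\}$ be level, with $|A|=m$. Put $M=\Omega(B)$ and $v^j=\chi(y,x^j)$, and choose $t\in\Sigma_\infty$ such that $\omega(t)$ extends $M$. Double $A$ with $\theta_j=+$ and $t^j=v^j$, and add the two points

$$\hat y=(m+1,\ 0,\ y+\varepsilon t),\qquad z=(-m-1,\ m+1,\ y).$$

Lemma 3.1 gives

$$\chi(\hat y,x^j_s)=(-,s,v^j),\qquad \chi(z,x^j_s)=(+,-,v^j),\qquad \chi(x^j_-,x^j_+)=(+,+,v^j).$$

Take $z$ as the root, the twin pairs as the couples, and $\hat y$ as the single. For each $j$, the two pairs $\{\hat y,x^j_s\}$, the one contribution of the couple, and the twin pair supply exactly the words of $(\pm,\pm,v^j)$. With Lemma 3.1(a), the reduced multiset is therefore

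$$D^2\Omega(A)\ \uplus\ \biguplus_{j=1}^mD^2\{\omega(v^j)\}=D^2M.$$

Finally $\chi(z,\hat y)=(+,-,t)$, whose word extends $D^2M$ by (1) and Lemma 2.2(c).

For (c) and (d), start with a level rooted configuration $B=A\cup\{z\}$ of size $m$ and reduced multiset $M$. If $m$ is odd, put $v^*=\chi(z,x^*)$ and $w^*=\omega(v^*)$, so that $w^*$ extends $M$.

(c) If $m$ is even, set $q=0$. If $m$ is odd, number the single last, so that $x^m=x^*$, and set $q=3/2$. Double $A$ and take the new root to be

$$\hat z=(m+1,\ q,\ z).$$

For each old couple $\{x^j,x^k\}$, let $v=\chi(z,x^j)=\chi(z,x^k)$, and choose $\theta_j=+$, $\theta_k=-$ and $t^j=t^k=v$. Both $m+1-j$ and $m+1-k$ exceed $q$, so

$$\chi(\hat z,x^j_s)=(-,s,v)=\chi(\hat z,x^k_{-s}).$$

Thus $\{x^j_+,x^k_-\}$ and $\{x^j_-,x^k_+\}$ are new couples, with vectors $(-,+,v)$ and $(-,-,v)$. The two twin pairs have vectors $(+,+,v)$ and $(+,-,v)$. These four contributions form $D^2\{\omega(v)\}$. Summing over the old couples and adding the non-twin pairs of $\hat A$ gives $D^2M$. If $m$ is even, this is the whole reduced multiset.

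If $m$ is odd, then $\chi(\hat z,x^m_s)=(-,-,v^*)$ for both $s$, regardless of $\theta_m$ and $t^m$. Make these twins one more couple. Its word extends $D^2M$ by (1) and Lemma 2.2(c). Only the twin word of $x^m$ remains, and we choose it to extend the resulting multiset. The new size is even, so there is no single to check.

(d) If $m$ is even, set $p=0$. If $m$ is odd, number the single first, so that $x^1=x^*$, and set $p=3/2$. Double $A$ and add the point

$$\hat z=(p,\ 0,\ z).$$

For each couple $\{x^j,x^k\}$ with common vector $v$, choose $\theta_j=+$ and $\theta_k=-$, leaving $t^j$ and $t^k$ undecided. Both $j$ and $k$ exceed $p$, so

$$\chi(\hat z,x^j_s)=(s,s,v),\qquad\chi(\hat z,x^k_s)=(s,-s,v).$$

These four pairs supply $D^2\{\omega(v)\}$. All such pairs, together with the non-twin pairs of $\hat A$, therefore supply $D^2M$.

If $m$ is odd, the two pairs $\{\hat z,x^1_s\}$ have vectors $(-,-,v^*)$ and $(-,+,v^*)$ in some order, regardless of $\theta_1$ and $t^1$. By (1), their words are $(+,-v^*_1,w^*)$ and $(-,v^*_1,w^*)$.

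Hence the words of all non-twin pairs of $\hat A\cup\{\hat z\}$ form $(+,M_+)\uplus(-,M_-)$, where

$$M_\pm=\begin{cases}DM,&m\text{ even},\\ DM\uplus\{(\mp v^*_1,w^*)\},&m\text{ odd}.\end{cases}$$

The multisets $M_+$ and $M_-$ have equal size, and both are level by Lemma 2.2(c).

Among the twin words of coupled points, $\lfloor m/2\rfloor$ must begin with $+$ and $\lfloor m/2\rfloor$ must begin with $-$. Their remaining letters are free. Choose these letters so as to extend each of $M_+$ and $M_-$ successively $\lfloor m/2\rfloor$ times. The two sizes remain equal, so the combined multiset is level by Lemma 2.2(c). If $m$ is odd, the twin word of $x^1$ is still entirely free, and we choose it to extend the combined multiset. ∎

### 3.3 The equidistribution theorem

**Theorem 3.4 (Exact equidistribution)** *For every $N\ge1$ there is a level configuration $A\subset\mathbb R^\infty$ of $N$ points. For every $d\ge1$, its projection $A_d$ to the first $d$ coordinates satisfies*

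$$\lfloor\lambda_{N,d}\rfloor\le K_\sigma(A_d)\le\lceil\lambda_{N,d}\rceil\qquad\text{for all }\sigma\in\Sigma_d.$$

**Proof** We prove the assertions in the order $\mathsf P(1),\mathsf Q(1),\mathsf P(2),\mathsf Q(2),\dots$. A one-point configuration is level. For $n\ge2$, Lemma 3.3 derives $\mathsf P(n)$ from $\mathsf P(n/2)$ or $\mathsf Q((n-1)/2)$, according to parity. For $n\ge1$, it derives $\mathsf Q(n)$ from $\mathsf Q(n/2)$ or $\mathsf P((n+1)/2)$. In every case the premise occurs earlier in the list.

Finally, $K_\sigma(A_d)$ counts the members of $\Omega(A)$ beginning with $(\sigma_1\sigma_2,\dots,\sigma_{d-1}\sigma_d)$. Apply Lemma 2.2(a) with $k=d-1$. ∎

The proof constructs $A_d$ in time polynomial in $N$ and $d$. It uses $O(\log N)$ doubling steps. After each step it suffices to keep the rankings in the first $d$ coordinates, and each letter of a twin word is chosen by scanning $O(N^2)$ existing words.

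**Remark 3.5 (The rounding cannot be prescribed)** *Take $N=2^n$ and $d=2n+1$, so that there are $N^2$ classes. There are at least $2^{\binom N2}$ ways to choose the $\binom N2$ classes that receive one pair each. There are only $(N!)^{d-1}\le2^{2n^2N}$ configurations up to order isomorphism. Hence a vanishing fraction of these choices is realisable, although Theorem 3.4 shows that one always is.*

## 4 Covering, packing, and identification

From now on $d\ge2$, except where $d$ is the quantity being minimised.

### 4.1 The minimum covering sample

For a configuration $A\subset\mathbb R^d$, let $Z(A)$ count the classes with $K_\sigma(A)=0$, that is, those in which $A$ is an antichain. Then $N^*(d)$ is the least size of a configuration with $Z(A)=0$.

**Corollary 4.1 (Optimal covering and packing)** *Let $N\ge2$.*

*(a) The values of $Z$ on $N$-point configurations in $\mathbb R^d$ are exactly the integers from $\max\{0,2^{d-1}-\binom N2\}$ to $2^{d-1}-1$.*

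*(b) For every $d$,*
$$N^*(d)=N_0(d)=\Bigl\lceil\tfrac12\bigl(1+\sqrt{1+2^{d+2}}\,\bigr)\Bigr\rceil.$$
*In particular, $N^*(7)=12$ and $N^*(8)=17$.*

*(c) The least number of linear orders on $N$ items that give different comparison vectors to all ordered pairs of distinct items is $\lceil\log_2N(N-1)\rceil$.*

**Proof** (a) Every pair occupies exactly one class, so $Z$ lies in the stated range. In Theorem 3.4, no class is occupied twice if $\lambda_{N,d}\le1$, and no class is empty if $\lambda_{N,d}\ge1$. The lower endpoint is therefore attained. A chain attains the upper endpoint. One can pass between these two configurations by swapping adjacent points in one coordinate at a time. Each swap changes the class of one pair, and hence changes $Z$ by at most one.

(b) By (a), the value $Z=0$ is attainable exactly when $N(N-1)\ge2^d$.

(c) Distinct comparison vectors for $d$ orders require $2^d\ge N(N-1)$. Under this condition Theorem 3.4 gives $K_\sigma\le1$ for all $\sigma$. The class then determines the unordered pair, and the global sign determines its orientation. ∎

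For instance, there are $13$ rankings of $91$ items whose ordered pairs use $8190$ of the $8192$ comparison vectors.

**Example 4.2 (A closed form in even dimension)** Let $d=2n$. For $0\le k<2^n$, let $b(k)\in\{\pm1\}^n$ be the binary expansion of $k$ written with signs, so that $-b(k)=b(2^n-1-k)$. Put

$$x^k=\bigl(k\,b(k-1),\ (2^n-k)\,b(k)\bigr),\qquad0\le k\le2^n,$$

where a block with coefficient zero is the zero vector. For $j<k$ we have $\chi(x^j,x^k)=(b(k-1),-b(j))$. Every direction has the form $(b(\ell),-b(j))$, and after global reversal if necessary, $j\le\ell$. Thus these $2^n+1=N_0(2n)$ points occupy every class.

### 4.2 Identification from chosen instances

Consider a deterministic learner that submits at most $N$ distinct instances, one at a time. After each submission it learns which earlier instances are comparable with the new one under a hidden direction $\sigma^*$. It does not learn the orientation of a comparable pair.

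We now allow ties, and let the instance space be any product of $d$ chains with at least two elements each. The *support* of a pair is the set of coordinates in which it differs. A pair $\{x,y\}$ is comparable under $\sigma$ exactly when $\sigma_i\chi(x,y)_i$ is constant on its support.

**Definition 4.3 (Surviving classes)** *Let $R(N,d)$ be the minimum, over learners, of the worst-case number of classes consistent with all labels received. Let $R_{\mathrm{gp}}(N,d)$ be the same quantity on $\mathbb R^d$ when the submitted instances must be in general position, that is, have no ties.*

**Theorem 4.4 (Instance complexity)** *For all $N\ge1$,*

$$R_{\mathrm{gp}}(N,d)=\max\Bigl\{1,\ 2^{d-1}-\binom N2\Bigr\},\qquad R(N,d)=\max\{1,\ 2^{d-N}\}.$$

*Both values are attained by nonadaptive learners. Identification therefore takes exactly $\min\{N:\binom N2\ge2^{d-1}-1\}$ instances without ties, and exactly $d$ instances with ties.*

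**Proof** *Without ties.* Submit the configuration $A_d$ of Theorem 3.4. One comparable pair identifies the class. If there is none, the number of surviving classes is $Z(A_d)=2^{d-1}-\binom N2$. For the lower bound we may assume $\binom N2<2^{d-1}$. An adversary that always answers "incomparable" loses at most one class per pair.

*With ties, upper bound.* It suffices to treat $N\le d$. We use the instances of Pan (2026, Theorem 6.3). Fix a lower and an upper level in each chain, and submit the all-lower point. For $i=2,\dots,N$, submit the point that is upper exactly in coordinates $1$ and $i$. Comparison with the first point reveals $\sigma_1^*\sigma_i^*$. At most $2^{d-N}$ classes survive.

*With ties, lower bound.* Again let $N\le d$. As instances arrive, assign real values to the newly seen chain elements, preserving order and keeping earlier values. We may thus regard the instances $x^1,x^2,\dots$ as points of $\mathbb R^d$. After $t$ instances, put

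$$L_t=\{a\in\mathbb R^d:\langle a,x^j-x^1\rangle=0\text{ for all }j\le t\},\qquad U_t=\{i:a_i\ne0\text{ for some }a\in L_t\}.$$

Then $\dim L_t\ge d-t+1$ and $[d]=U_1\supseteq U_2\supseteq\cdots$. Call $a\in L_t$ *generic* if $a_i\neq0$ for all $i\in U_t$. The generic vectors are dense in $L_t$, since the others lie in finitely many proper subspaces.

The adversary keeps fixed signs $\tau_i$ for $i\notin U_t$, and maintains the following invariant for pairs among the first $t$ instances:

- a pair whose support meets $U_t$ is labelled incomparable;
- every other pair has the label determined by $\tau$.

For generic $a\in L_t$, let $\sigma^a$ equal $\operatorname{sgn}a$ on $U_t$ and $\tau$ elsewhere. The invariant implies that $\sigma^a$ is consistent with all labels so far. Indeed, if the support of $\{x,y\}$ meets $U_t$, the numbers $a_i(y_i-x_i)$ sum to zero and are not all zero. Both signs occur among them, so the pair is incomparable under $\sigma^a$. On the support of any other pair, $\sigma^a$ agrees with $\tau$.

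The invariant is vacuous for $t=1$. When $x^{t+1}$ arrives, choose a generic $a\in L_t$ and set $\tau_i=\operatorname{sgn}a_i$ for $i\in U_t\setminus U_{t+1}$. Label the new pairs as the invariant requires. An old pair whose support meets $U_{t+1}$ also meets $U_t$, so it is already labelled incomparable. Any other old pair has the label given by $\sigma^a$, which agrees with the extended $\tau$ on its support. The invariant is preserved.

Suppose the learner stops at time $t\le N$, and let $r=\dim L_t\ge d-N+1$. Projection onto some $r$ coordinates, necessarily in $U_t$, maps $L_t$ isomorphically to $\mathbb R^r$. By density, generic vectors take all $2^r$ sign patterns on these coordinates. Hence at least $2^r$ directions, and at least $2^{r-1}\ge2^{d-N}$ classes, are consistent with the labels. Any one of them, fixed in advance as the target, produces the same transcript. ∎

## 5 The obstruction for triples

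Let $A\subset\mathbb R^d$ be a configuration of $N\ge3$ points. The *pattern* of an ordered triple $(x,y,z)$ of distinct points records how each coordinate ranks its three entries. There are $6^d$ patterns. Let $T(\pi)$ count the ordered triples with pattern $\pi$.

A pattern determines $s=\chi(x,y)$ and $t=\chi(x,z)$. Let $\Pi_{s,t}$ be the set of patterns giving the pair $(s,t)\in\Sigma_d^2$. In coordinate $i$ there are two possible rankings if $s_i=t_i$, and one otherwise. The matrix $W_{s,t}=|\Pi_{s,t}|$ is therefore

$$W=\begin{pmatrix}2&1\\1&2\end{pmatrix}^{\otimes d}.$$

**Lemma 5.1 (Rank obstruction)** *Suppose $N\le r:=2^{d-2}$. For $\mu\ge0$, define the matrix $E$ by*
$$E_{s,t}=\sum_{\pi\in\Pi_{s,t}}(T(\pi)-\mu).$$
*There is an orthogonal projection $P$ of rank $r$ with $|\operatorname{tr}(PE)|\ge\mu r3^{d/2}$.*

**Proof** Let $F$ be the $2^d\times N$ matrix with $F_{s,x}=|\{y\in A:\chi(x,y)=s\}|$. The entry $(FF^{\mathsf T})_{s,t}$ counts triples $(x,y,z)$ with $\chi(x,y)=s$ and $\chi(x,z)=t$, allowing $y=z$. The triples with $y=z$ contribute $K_s(A)$ when $s=t$, and nothing otherwise. Hence

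$$FF^{\mathsf T}=\mu W+E+\operatorname{diag}(K_s(A)).\tag{2}$$

The eigenvalues of $W$ are $3^j$ with multiplicity $\binom dj$. The eigenspaces with $j\ge d/2$ span a subspace of dimension at least $2^{d-1}$. This subspace meets $\ker F^{\mathsf T}$ in dimension at least $2^{d-1}-N\ge r$. For a unit vector $f$ in the intersection, (2) gives

$$0\ge\mu3^{d/2}+f^{\mathsf T}Ef.$$

Sum over $r$ orthonormal such vectors, and let $P$ project onto their span. ∎

**Theorem 5.2 (Irregularity of three-point patterns)**

*(a) If $d\ge4$ and $N=2^{d-2}$, every $N$-point configuration in $\mathbb R^d$ has a pattern $\pi$ with*
$$\Bigl|T(\pi)-\frac{N(N-1)(N-2)}{6^d}\Bigr|\ge\frac3{1024}\Bigl(\frac{16}{15}\Bigr)^{d/2}.$$

*(b) For all sufficiently large $d$, a configuration in $\mathbb R^d$ containing every three-point pattern has*
$$N\ge6^{d/3}+\frac1{28}\Bigl(\frac43\Bigr)^{d/6}.$$

**Proof** (a) Put $\mu=N(N-1)(N-2)6^{-d}$ and $\Delta=\max_\pi|T(\pi)-\mu|$. Then $|E_{s,t}|\le\Delta W_{s,t}$. Since $\sum_{s,t}W_{s,t}^2=10^d$, the Frobenius norm of $E$ is at most $\Delta10^{d/2}$. The Frobenius norm of $P$ is $\sqrt r$. Lemma 5.1 and Cauchy–Schwarz give

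$$\mu r3^{d/2}\le\sqrt r\,\Delta\,10^{d/2},\qquad\text{so}\qquad\Delta\ge\tfrac12\mu\,(3/5)^{d/2}.$$

As $N\ge4$, we have $\mu\ge\frac38N^36^{-d}=\frac3{512}(4/3)^d$. Substitution proves the claim.

(b) If $N>2^{d-2}$, the claim holds for large $d$ because $6^{1/3}<2$. Otherwise apply Lemma 5.1 with $\mu=1$. Every pattern occurs, so $E$ is entrywise nonnegative, with entry sum $N(N-1)(N-2)-6^d$. The entries of an orthogonal projection have absolute value at most one. Consequently

$$N^3-6^d\ge|\operatorname{tr}(PE)|\ge2^{d-2}3^{d/2}=\tfrac14\,12^{d/2}.$$

Put $\alpha=6^{d/3}$ and $\beta=\frac1{28}(4/3)^{d/6}$. Since $\beta\le\alpha$,

$$(\alpha+\beta)^3\le\alpha^3+7\alpha^2\beta=6^d+\tfrac14\,12^{d/2}\le N^3.\qquad∎$$

## 6 Conclusion and open problems

The irregularity of comparability counts in random samples can be removed entirely by design, for every sample size and every dimension. The counting bounds for covering and packing orthants by differences are therefore exact. The same construction gives the optimal identification experiment without ties, while a linear-algebraic adversary determines the optimum with ties. For triples, a rank constraint prevents both equidistribution and exact attainment of the covering bound.

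Three questions remain. Our construction is consistent across dimensions but changes with $N$: does each $\mathbb R^d$ contain an infinite sequence of points whose initial segments all satisfy $|K_\sigma-\lambda_{N,d}|\le C$, for an absolute constant $C$? Which integer vectors occur as $(K_\sigma(A))_\sigma$, given the restriction in Remark 3.5? Finally, the excess in Theorem 5.2(b) is of lower order than $6^{d/3}$: do $(1+o(1))6^{d/3}$ points suffice to contain every three-point pattern?
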